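# Fair and Consistent Information Estimators for Weighted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of the Shannon information content are often minimized in order to fit weights or models. For this purpose the estimator should be *fair*: its mean should be smallest when the data and the inspection point have the same distribution. We prove that no locally integrable estimator based only on distances from the inspection point is fair, unless its mean ignores the data. We then construct estimators that involve no length scale and are strictly fair at every sample size $n\ge2$, in every dimension $d$, for all densities with finite entropy and a finite logarithmic moment. Importance weights of mean one are allowed if the estimate is multiplied by a case weight. For weights of finite variance and a finite KL divergence, the estimators of information content, entropy and KL divergence are consistent when their order tends to infinity more slowly than $\sqrt n$. In two settings we show that fairness costs no accuracy asymptotically. For equally weighted data from square-integrable densities of smoothness $s\le2$ on the unit cube, with $d\ge3$, a fair combination of the estimators attains the minimax rate for entropy without knowledge of $s$. For correctly specified mixtures of bounded densities with finite means, the covariance of the fitted weights approaches the Cramér–Rao bound in an iterated limit.

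**Keywords:** information estimation, entropy estimation, weighted data, fair scoring rules

## 1. Introduction

The information content of a point $z\in\mathbb R^d$ under a density $g$ is $-\log g(z)$. Averaging it under a density $f$ gives the cross entropy, the entropy and the Kullback–Leibler (KL) divergence:

$$H(f,g)=-\int f\log g,\qquad H(f)=H(f,f),\qquad D_{KL}(f,g)=H(f,g)-H(f).$$

These quantities can serve as objective functions because of Gibbs' inequality, which says that $H(f,g)>H(f)$ unless $g=f$.

Hino & Murata (2013) estimate them from a weighted dataset $\mathfrak D=\{(x_i,w_i)\}_{i=1}^n$ with $\sum_i w_i=1$. Their quantile information estimator (QIE) is $\log(c_d\varepsilon_\alpha^d/\alpha)$, where $c_d$ is the volume of the unit ball and $\varepsilon_\alpha$ is the weighted $\alpha$-quantile of the distances $\|x_i-z\|$. Averaging over $\alpha$ gives the mean quantile information estimator (MQIE),

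$$\log c_d+1+d\sum_i w_i\log\|x_i-z\| .$$

They minimize such estimates over the weights, both to compress data and to combine regressors.

An estimator, however, need not inherit Gibbs' inequality. If a two-point codebook is moved to $\pm x$ with $\|x\|\to\infty$, the KL estimate in their Eq. (32) tends to $-d\log 2$. The MQIE is also linear in the weights, so without regularization it is minimized at a vertex of the simplex.

To state what is needed, call $(X_i,W_i)_{i=1}^n$ a *weighted sample from* $g$ if the pairs are i.i.d., $W_i>0$, and

$$E[W_1\psi(X_1)]=\int\psi g\quad\text{for all bounded measurable }\psi. \tag{1}$$

The corresponding dataset has $w_i=W_i/\sum_jW_j$. The case $W_i=1$ is an ordinary, equally weighted sample.

Following Ferro (2014), we call an estimator $\hat I$ *fair* if

$$E\,\hat I(Z;\text{sample from }f)\le E\,\hat I(Z;\text{sample from }g), \tag{2}$$

where $Z\sim f$ is independent of the samples. It is *strictly fair* if equality forces $g=f$. We study two problems.

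**Problem 1 (Fair information estimation).** *Find an estimator that involves no length scale, is strictly fair at every sample size for a nonparametric class of densities, and converges to the information content.*

**Problem 2 (The price of fairness).** *Decide whether fairness forces a loss of accuracy in estimating entropy or in fitting weights.*

We work with the class $\mathcal P$ of densities satisfying

$$\int f\log(1+f)<\infty,\qquad \int f(x)\log(1+\|x\|)\,dx<\infty .$$

These are the densities with a finite logarithmic moment and finite entropy.

Section 2 reviews earlier work. Section 3 shows that distances from the inspection point cannot solve Problem 1, and constructs fair estimators on $\mathcal P$. Section 4 proves their consistency and bounds their error on smoothness classes. Section 5 treats weight optimization for mixtures, and section 6 concludes. The appendices contain the proofs.

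## 2. Related Works on Information Estimators and Fair Scores

Nearest-neighbor estimation of entropy goes back to Kozachenko & Leonenko (1987), and Wang et al. (2009) study the corresponding divergence estimators. Devroye & Györfi (2022) prove consistency of the entropy estimator under a logarithmic moment. Berrett et al. (2019) reduce its bias by weighting several neighbors. Theorem 1 below shows that the information estimators underlying these methods are not fair.

Han et al. (2020) determine the minimax rate of entropy estimation for smoothness $s\le2$, using a bandwidth that depends on $s$. Jiao et al. (2018) show that, on Hölder classes, the nearest-neighbor estimator is within logarithmic factors of the minimax rate without knowing $s$. The gain of a logarithm through polynomial approximation comes from discrete entropy estimation (Jiao et al., 2015; Wu & Yang, 2016), and Hao & Orlitsky (2020) view it as extrapolation in the sample size. We use this idea with a nonnegative kernel, because positivity preserves fairness.

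In forecast verification, the information content is called the logarithmic score (Gneiting & Raftery, 2007). Ferro (2014) characterizes a general class of fair scores for binary events and obtains fair scores for continuous outcomes from them. Kernel scores also have fair versions, but their divergences are quadratic in $f-g$ (see Waghmare & Ziegel, 2025). Fair logarithmic scores have been derived for Gaussian ensembles (Siegert et al., 2019; Leutbecher & Baran, 2024).

On finite sets, Frongillo et al. (2022) show that the expected loss of a sample of fixed size is a polynomial, and so cannot equal the cross entropy exactly. Polynomial losses can be applied to a histogram, but this requires a bin width and loses strictness. We know of no earlier solution of Problem 1.

Our construction uses three classical devices: integration of binary scores over a family of events (Matheson & Winkler, 1976), mixtures of threshold losses (Schervish, 1989), and self-similar measures on the space of balls (Takenaka, 1991). The new point is that the scale-invariant measure on balls turns a fair binary score into a nearest-neighbor information estimator plus a correction that converges to a constant.

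## 3. Information Estimator

### 3.1. Estimators Based on Distances from the Inspection Point

Reflecting one datum through $z$ does not change its distance from $z$. This symmetry alone rules out fairness, even for equal weights.

**Theorem 1.** *Let $\varphi(z;x_1,\dots,x_n)$ be locally integrable on $\mathbb R^{d(n+1)}$ and unchanged when any one $x_i$ is replaced by $2z-x_i$. Put $L(f,g)=E\varphi(Z;X_1,\dots,X_n)$ for independent $Z\sim f$ and $X_i\sim g$. If $L(f,f)\le L(f,g)$ for all bounded, compactly supported densities $f,g$, then on this class $L(f,g)$ does not depend on $g$.*

Appendix A contains the proof. The theorem covers the QIE, the MQIE, weighted nearest-neighbor estimators, and the negative logarithm of a Gaussian kernel estimate with fixed bandwidth. In particular, averaging the QIE with a different weight function of $\alpha$ cannot make it fair.

### 3.2. Quantiles of Off-Center Balls

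We therefore use all balls. Write $B=B(a,v)$ for the closed ball with center $a$ and volume $v$, and $g(B)$ for its mass under $g$. The measure

$$dB=\frac{da\,dv}{v^2}$$

is invariant under rotations, translations and dilations. For $0<\alpha<1$ define

$$
\begin{aligned}
I^*_\alpha(z;g)={}&\int_{B\ni z}\bigl(\mathbf 1\{g(B)\le\alpha\}-\mathbf 1\{v<1\}\bigr)\,dB-\log\alpha\\
&+\frac{\alpha}{1-\alpha}\int_{B\not\ni z}\mathbf 1\{g(B)>\alpha\}\,dB-1 .
\end{aligned}\tag{3}
$$

A ball of radius $r$ with $z$ in its interior has center $z+ru$ for some $\|u\|<1$. For fixed $u$ these balls increase with $r$, and $dB=(du/c_d)(dv/v)$. Hence the first line of (3) is the average over $u$ of $\log(V_\alpha(u)/\alpha)$, where $V_\alpha(u)$ is the volume at which the mass first exceeds $\alpha$. The QIE corresponds to the single value $u=0$. The second line penalizes heavy balls that miss $z$.

Suppose that $Z\sim f$, and put $p=f(B)$ and $q=g(B)$. Apart from a term free of $g$, the expected contribution of $B$ to (3) is

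$$p\,\mathbf 1\{q\le\alpha\}+\frac{\alpha(1-p)}{1-\alpha}\,\mathbf 1\{q>\alpha\}. \tag{4}$$

If $\alpha$ separates $p$ and $q$, this exceeds its value at $q=p$ by $|p-\alpha|/(1-\alpha)$. Otherwise the two values agree. Thus Gibbs' inequality holds ball by ball.

### 3.3. Fair Mean Quantile Information Estimator

For an integer $k\ge2$, called the *order*, average (3) over $\alpha$ with the density

$$\pi_k(\alpha)=k(1-\alpha)^{k-1}.$$

Put $\kappa_k=\sum_{j=2}^k1/j$ and $b_k(q)=\Pr\{\mathrm{Bin}(k,q)\ge2\}$. Since $b_k'(q)=k(k-1)q(1-q)^{k-2}$, the average is

$$I_k(z;g)=\kappa_k+\int_{B\ni z}\bigl((1-g(B))^k-\mathbf 1\{v<1\}\bigr)dB+\frac1{k-1}\int_{B\not\ni z}b_k(g(B))\,dB. \tag{5}$$

This quantity has an unbiased estimator based on $k$ points. Let $N(B)$ count the points $x_1,\dots,x_k$ in $B$, and define

$$
\begin{aligned}
G(z;x_1,\dots,x_k)&=\int_{B\ni z}\bigl(\mathbf 1\{N(B)=0\}-\mathbf 1\{v<1\}\bigr)\,dB,\\
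R_k(z;x_1,\dots,x_k)&=\frac1{k-1}\int_{B\not\ni z}\mathbf 1\{N(B)\ge2\}\,dB,\\
\varphi_k&=\kappa_k+G+R_k .
\end{aligned}\tag{6}
$$

For a weighted dataset, give each $k$-element subset $S\subset\{1,\dots,n\}$ a weight $w_S\propto\prod_{i\in S}w_i$, with $\sum_Sw_S=1$. Our estimator and its *case weight* are

$$\hat I_k(z;\mathfrak D)=\sum_Sw_S\,\varphi_k(z;x_S),\qquad \Omega_k=\binom nk^{-1}\sum_S\prod_{i\in S}W_i. \tag{7}$$

The case weight has mean one, and equals one for equally weighted samples. A similarity of ratio $\lambda$, applied to $z$ and to the data, adds exactly $d\log\lambda$ to $\hat I_k$, as it does to the information content.

**Theorem 2.** *Let $2\le k\le n$ and $f,g\in\mathcal P$. Let $\mathfrak D$ be any weighted sample of size $n$ from $g$, and let $Z\sim f$ be independent of it. Then*

$$E[\Omega_k\hat I_k(Z;\mathfrak D)]=H_k(f)+D_k(f,g),$$

*where $H_k(f)=\int I_k(z;f)f(z)\,dz$ and*

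$$D_k(f,g)=\int\!\!\int_{f(B)}^{g(B)}\bigl(\alpha-f(B)\bigr)\frac{\pi_k(\alpha)}{1-\alpha}\,d\alpha\,dB \tag{8}$$

*are finite, and $D_k(f,g)>0$ unless $f=g$. Hence $\Omega_k\hat I_k$ is strictly fair on $\mathcal P$.*

*The same is true of $\sum_{k=2}^na_k\Omega_k\hat I_k$ whenever $\sum_k a_k\pi_k$ is a probability density, even if some $a_k$ are negative.*

Appendix B contains the proof. If the weights are independent of the points, conditioning on the weights shows that $\Omega_k$ may be omitted.

In general, normalized weights are not enough. Consider an estimator that uses only the normalized weights and is bounded, uniformly in them, by a locally integrable function of the points. Let $f$ be uniform on a ball, and let $g\ne f$ satisfy $g\le2f$. With probability $1-\epsilon$ draw $X\sim g$ and set $W=1/(4(1-\epsilon))$. Otherwise draw $X\sim(4f-g)/3$ and set $W=3/(4\epsilon)$. This is a weighted sample from $f$, but as $\epsilon\to0$ its expected score tends to that of an ordinary sample from $g$. The estimator therefore cannot be strictly fair.

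**Example 1 (Order two).** Expanding the indicators in (6) gives

$$\varphi_2(z;x_1,x_2)=d\log\frac{\|z-x_1\|\,\|z-x_2\|}{\|x_1-x_2\|}+\text{const}.$$

This is the score of the logarithmic kernel. For equal weights, $\hat I_2$ is twice the MQIE minus the mean quantile entropy estimate of Hino & Murata, up to a constant.

**Example 2 (One dimension).** Let $y_1^+<y_2^+<\cdots$ and $y_1^-<y_2^-<\cdots$ be the distances from $z$ to the points on its right and on its left, and put $y_0^\pm=0$. Then

$$\varphi_k=\sum_{j=1}^k\frac1j-\log\Bigl(\frac1{y_1^+}+\frac1{y_1^-}\Bigr)+\frac1{k-1}\sum_{\pm}\sum_{i\ge1}\log\frac{y^\pm_{i+1}-y^\pm_{i-1}}{y^\pm_{i+1}-y^\pm_i},$$

where terms involving absent points are omitted.

In any dimension, (6) and (7) may be evaluated by unbiased Monte Carlo sampling without affecting Theorem 2.

## 4. Cross Entropy and Entropy Estimator

### 4.1. Consistency

For datasets $\mathfrak D$ and $\mathfrak D'$ define

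$$\hat H_k(\mathfrak D,\mathfrak D')=\sum_iw_i\hat I_k(x_i;\mathfrak D'),\qquad \hat H_k(\mathfrak D)=\sum_Sw_S\,h_k(x_S),$$

where

$$h_k(x_1,\dots,x_k)=\kappa_k+\frac1{k-1}\sum_{j=1}^{k-1}G(x_{j+1};x_1,\dots,x_j). \tag{9}$$

Their difference estimates the KL divergence. The kernel $h_k$ is symmetric, since summing the indicators in (9) gives

$$h_k=\kappa_k+\int_0^\infty\Bigl(\frac{|\bigcup_iB(x_i,v)|/v-1}{k-1}-\mathbf 1\{v<1\}\Bigr)\frac{dv}v .$$

For a weighted sample from $f\in\mathcal P$, Appendix B shows that $E[\Omega_k\hat H_k(\mathfrak D)]=H_k(f)$. For independent, equally weighted samples, the KL estimate therefore has mean $D_k(f,g)\ge0$ at every sample size $n\ge k$.

**Theorem 3.** *Let $f,g\in\mathcal P$.*

*(a) As $k\to\infty$, $H_k(f)\to H(f)$ and $D_k(f,g)\to D_{KL}(f,g)$, whether or not this divergence is finite.*

*Suppose now that $D_{KL}(f,g)<\infty$. Let $\mathfrak D$ and $\mathfrak D'$ be independent weighted samples of size $n$ from $f$ and $g$, each drawn from a fixed law of $(X,W)$.*

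*(b) If both weights have finite variance, $k\to\infty$ and $k^2/n\to0$, then in probability*

$$\int\bigl|\hat I_k(z;\mathfrak D')+\log g(z)\bigr|f(z)\,dz\to0,\qquad \hat H_k(\mathfrak D)\to H(f),\qquad \hat H_k(\mathfrak D,\mathfrak D')\to H(f,g).$$

*(c) If the weights are equal, then $\hat H_n(\mathfrak D)\to H(f)$ and $\hat H_n(\mathfrak D,\mathfrak D')\to H(f,g)$ in $L^1$.*

Appendix C contains the proof. Theorems 2 and 3 solve Problem 1 with no assumption of smoothness, boundedness or positivity on the densities. The order can be fixed in advance, for instance as $\lceil n^{1/3}\rceil$ in (b). The estimators in (c) have no parameter at all.

### 4.2. Choice of the Weight Function

Hino & Murata raise the problem of choosing a weight function for $\alpha$. Theorem 2 allows any probability density in the span of $\pi_2,\dots,\pi_n$. Since the bias is small for small $\alpha$, we choose a density concentrated near zero.

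Let $\ell\ge1$ be an integer with $\mu=\lfloor n/(2\ell-1)\rfloor\ge2$, and let $T_\ell$ be the Chebyshev polynomial. Put

$$F(y)=\frac{1-T_\ell(2y-1)}{1-y},\qquad K(y)=\frac{F(y)^2}{\int_0^1F^2}=\sum_{j=1}^{2\ell-1}j\,a_j\,y^{j-1}, \tag{10}$$

where the last equality defines the $a_j$. For equally weighted data set

$$\hat I^{(\ell)}=\sum_ja_j\hat I_{j\mu},\qquad \hat H^{(\ell)}=\sum_ja_j\hat H_{j\mu}.$$

The function $\sum_ja_j\pi_{j\mu}$ is the density of $\alpha$ when $(1-\alpha)^\mu$ has density $K$. Thus $\hat I^{(\ell)}$ is strictly fair, and $\hat H^{(\ell)}$ is the associated entropy estimator. The choice $\ell=1$ gives $\hat I_n$ and $\hat H_n$.

For $0<s\le2$, let $\mathcal F_s(L)$ consist of the densities that vanish outside $[0,1]^d$ and satisfy

$$\|f\|_2\le L,\qquad \|f(\cdot+y)+f(\cdot-y)-2f\|_1\le L\|y\|^s\quad\text{for all }y\in\mathbb R^d.$$

**Theorem 4.** *There is a constant $C=C(d,s,L)$ such that, for equally weighted samples of size $n$ and every $\ell$ as above,*

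$$\sup_{f\in\mathcal F_s(L)}\Bigl(E\bigl(\hat H^{(\ell)}-H(f)\bigr)^2\Bigr)^{1/2}\le C\Bigl((n\ell)^{-s/(s+d)}+36^{\ell}n^{-1/2}\Bigr).$$

*In particular, for $d\ge3$ and $\ell=\lceil(\log n)/50\rceil$, the error is $O\bigl((n\log n)^{-s/(s+d)}\bigr)$ for every $s\in(0,2]$ and every $L$.*

Appendix D contains the proof.

To compare with the lower bound, let $\omega_r(f,t)_2$ be the $L^2$ modulus of smoothness of order $r$. Han et al. (2020, Theorem 1) consider densities supported in the unit cube with

$$\|f\|_2+\sup_{t>0}t^{-s}\omega_{\lceil s\rceil}(f,t)_2\le L'.$$

For $0<s\le2$ and sufficiently large fixed $L'$, they show that the minimax root mean squared error has order $(n\log n)^{-s/(s+d)}+n^{-1/2}$. By the Cauchy–Schwarz inequality their class lies in $\mathcal F_s(L)$ for large $L$.

Thus for $d\ge3$ a single estimator attains the minimax rate for all $s\le2$, including the logarithm. In every dimension, $\ell=1$ is within a logarithmic factor of that rate, and attains it when $s\ge d$. We have not optimized the constant $50$, and the logarithmic gain is purely asymptotic.

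These rates extend to weights with a known bound $W\le\bar W$. Retaining each point with probability $W_i/\bar W$ yields an ordinary sample whose size is $\mathrm{Bin}(n,1/\bar W)$, whatever the density. Apply the estimators to this sample, and return zero if it has fewer than two points. Conditioning on the size gives strict fairness among such weighted samples, and the same rates with constants depending on $\bar W$.

## 5. Application to Weight Optimization

Let $g_1,\dots,g_m$ be densities that can be sampled but not evaluated, and put $g_\theta=\sum_j\theta_jg_j$ for $\theta$ in the simplex. We wish to estimate $\theta^*$ from i.i.d. observations $Y_1,\dots,Y_T\sim g_{\theta^*}$.

For each $t$, independently, draw $n$ uniform labels and one point from each labelled component. Give a point with label $j$ the weight $m\theta_j$. The resulting dataset $\mathfrak D_t(\theta)$ satisfies (1) with $g=g_\theta$. Let $\hat\theta$ minimize

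$$\frac1T\sum_{t=1}^T\Omega_k(\mathfrak D_t(\theta))\,\hat I_k(Y_t;\mathfrak D_t(\theta)) \tag{11}$$

over the simplex. This criterion is a polynomial in $\theta$, which also defines it on the boundary.

**Theorem 5.** *Suppose that the $g_j$ are linearly independent and bounded, with finite first moments, and that all $\theta_j^*>0$. For every fixed $n\ge k\ge2$, as $T\to\infty$,*

$$\hat\theta\to\theta^*\ \text{almost surely},\qquad \sqrt T(\hat\theta-\theta^*)\to N(0,\Gamma_{k,n})\ \text{in distribution}.$$

*Moreover, $\lim_{k\to\infty}\lim_{n\to\infty}\Gamma_{k,n}$ is the inverse Fisher information of the mixture model on the tangent space of the simplex.*

Appendix E contains the proof. Two simulated points per observation already give consistent weights without regularization. With more simulation, the accuracy approaches that of maximum likelihood with known component densities.

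## 6. Conclusion

Information estimators that use only distances from the inspection point cannot satisfy Gibbs' inequality in expectation, apart from trivial cases. Averaging over off-center balls, and penalizing occupied balls that miss the inspection point, restores the inequality exactly. The resulting family runs from a corrected MQIE at order two to the Shannon information content in the limit. Under the assumptions of Theorems 4 and 5, it achieves minimax entropy estimation and approaches efficient weight estimation.

Several questions remain. The estimators are equivariant under similarities, and we do not know whether full affine equivariance is possible. We have not determined optimal rates for unbounded weights or for $s>2$. Theorem 5 concerns components that can be sampled, and does not cover a fixed set of deterministic regressors. Numerical performance also remains to be studied.

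## Appendix A. Proof of Theorem 1

We may symmetrize $\varphi$ in the $x_i$. Let $\mathcal N$ be the space of bounded, compactly supported functions with integral zero. For $1\le r\le n$ and $\nu_i\in\mathcal N$ put

$$M_r(f;\nu_1,\dots,\nu_r;g)=\int\varphi(z;x)\,f(z)\prod_{i\le r}\nu_i(x_i)\prod_{i>r}g(x_i)\,dx\,dz .$$

Up to a positive factor, this is the $r$-th derivative of $L(f,g)$ in $g$. Suppose that $L$ depends on $g$, and let $r\ge1$ be the largest index for which $M_r$ is not identically zero. By linearity in $f$, all $M_{r'}$ with $r'>r$ also vanish when $f$ is replaced by an element of $\mathcal N$. Moreover $M_r$ does not depend on $g$, so we omit that argument.

Take $\nu_0,\dots,\nu_r\in\mathcal N$, and let $g$ be uniform on a ball containing their supports. For small $t$ put $g_t=g+\sum_{i=1}^rt_i\nu_i$. Fairness implies

$$\frac{\partial}{\partial\epsilon}L(g_t,g_t+\epsilon\nu_0)\Big|_{\epsilon=0}=0 .$$

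Write $m_j=M_r(\nu_j;(\nu_i)_{i\ne j})$ for $0\le j\le r$. The coefficient of $t_1\cdots t_r$ in this identity gives $\sum_{j\ne0}m_j=0$. Permuting the $\nu_i$ gives $\sum_{j\ne i}m_j=0$ for every $i$. Hence every $m_j$ vanishes.

Now fix $\nu_2,\dots,\nu_r$ and $g$, and integrate out $x_2,\dots,x_n$. This leaves a locally integrable function $\Phi(z,x_1)$ with

$$\iint\Phi(z,x)\nu_0(z)\nu_1(x)\,dz\,dx=0\qquad(\nu_0,\nu_1\in\mathcal N).$$

It follows that $\Phi(z,x)=\Phi_1(z)+\Phi_2(x)$ almost everywhere. The reflection symmetry gives $\Phi_2(x)=\Phi_2(2z-x)$ for almost every $(z,x)$. Since $(z,x)\mapsto(x,2z-x)$ is a linear bijection, $\Phi_2$ is constant almost everywhere. Thus $M_r\equiv0$, a contradiction. ■

## Appendix B. Proof of Theorem 2

Let $Z\sim f$, let $X_1,\dots,X_k\sim g$, and let $U$ be uniform on the unit ball, all independent. Let $V$ be the smallest volume at which the ball with center $Z+rU$ and radius $r$ contains some $X_i$. By section 3.2, $G=E_U\log V$.

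For $t\ge1$, let $\rho$ be the radius of a ball of volume $t^{1/8}$, and put

$$
\begin{aligned}
\tau_1(t)&=t^{-1/2}+2\Pr\{f(Z)>\sqrt t/2\}+2\Pr\{g(X_1)>\sqrt t/2\},\\
\tau_2(t)&=e^{-\sqrt t}+2^dt^{-1/8}+E\min\{1,d\|X_1-Z\|/\rho\}+\Pr\{\|Z\|>\rho\}+\Pr\{\|X_1\|>\rho\},\\
\tau_3(t)&=2\Pr\{f(Z)>t^{1/4}g(Z)/2\}.
\end{aligned}
$$

For $f,g\in\mathcal P$, both $\tau_1$ and $\tau_2$ are integrable against $dt/t$ on $[1,\infty)$. So is $\tau_3$ when $D_{KL}(f,g)<\infty$.

**Lemma 1.** *For all $k\ge1$ and $t\ge1$,*

$$\Pr\{kV\le1/t\}\le\tau_1(t),\qquad \Pr\{kV>t\}\le\tau_2(t)+\tau_3(t)\,\mathbf 1\{t<k^{8/7}\}.$$

*For $k\ge2$ we have $ER_k=\frac k{k-1}\int_0^\infty r_k(t)\frac{dt}t$, where*

$$r_k(t)=\frac1t\int\bigl(1-f(B(a,t/k))\bigr)\,b_k\bigl(g(B(a,t/k))\bigr)\,da$$

*satisfies $r_k(1/t)\le\tau_1(t)$ and $r_k(t)\le\tau_2(t)$ for $t\ge1$.*

*Proof.* Write $f_v(a)=f(B(a,v))/v$. This is the density of the center $Z+rU$, so

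$$\Pr\{V>v\}=\int f_v\,(1-vg_v)^k\,da .$$

We use two facts. First, for $\lambda>0$, Jensen's inequality gives

$$\int f_v\mathbf 1\{f_v>\lambda g_v\}\le2\int(f_v-\tfrac\lambda2g_v)_+\le2\int(f-\tfrac\lambda2g)_+\le2\int f\,\mathbf 1\{f>\tfrac\lambda2g\}. \tag{B.1}$$

This also holds with $g$ replaced by the constant $1$. Second, among the balls of radius $r$ containing $x$, the fraction that miss $z$ is at most

$$\min\{1,d\|x-z\|/r\}. \tag{B.2}$$

Indeed, every center within $r-\|x-z\|$ of $x$ gives a ball containing both points.

For $v=1/(tk)$,

$$\Pr\{V\le v\}\le\int f_v\min\{1,g_v/t\}\le t^{-1/2}+\int f_v\mathbf 1\{f_v>\sqrt t\}+\int g_v\mathbf 1\{g_v>\sqrt t\},$$

and (B.1) bounds this by $\tau_1(t)$.

Next let $v=t/k$. If $v\ge t^{1/8}$, that is, $t\ge k^{8/7}$, then $\Pr\{V>v\}$ is at most the probability that the ball misses $X_1$. By (B.2) this is at most $\tau_2(t)$. If $v<t^{1/8}$, we use

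$$\Pr\{V>v\}\le\int f_ve^{-tg_v}\le e^{-\sqrt t}+\int f_v\mathbf 1\{f_v\le t^{-1/4}\}+\int f_v\mathbf 1\{f_v>t^{1/4}g_v\}.$$

Splitting at $\|a\|=2\rho$ bounds the middle term by $2^dt^{-1/8}+\Pr\{\|Z\|>\rho\}$. By (B.1), the last term is at most $\tau_3(t)$.

The formula for $ER_k$ follows from the substitution $v=t/k$. Since $b_k(q)\le\min\{1,kq,(kq)^2\}$, taking $v=1/(tk)$ gives

$$r_k(1/t)\le\int g_v\min\{1,g_v/t\}\le t^{-1/2}+2\Pr\{g(X_1)>\sqrt t/2\}\le\tau_1(t). \tag{B.3}$$

For $v=t/k\ge t^{1/8}$, we have $r_k(t)\le\int g_v(1-vf_v)\le\tau_2(t)$ by (B.2). For $v=t/k<t^{1/8}$,

$$r_k(t)\le\int\min\{g_v,1/t\}\le2^dt^{-7/8}+\Pr\{\|X_1\|>\rho\}\le\tau_2(t).\qquad■$$

*Proof of Theorem 2.* For fixed $k$, Lemma 1 gives $E|\log V|<\infty$ and $ER_k<\infty$. The integrals in (6) therefore converge absolutely in expectation, and Fubini's theorem applies.

Applying (1) to each member of $S$ gives

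$$E[\Omega_k\hat I_k(Z;\mathfrak D)]=E\varphi_k(Z;X_1,\dots,X_k)=\int I_k(z;g)f(z)\,dz .$$

With $p=f(B)$ and $q=g(B)$, this equals

$$\kappa_k+\int\Bigl(p(1-q)^k+\frac{(1-p)\,b_k(q)}{k-1}-p\,\mathbf 1\{v<1\}\Bigr)dB. \tag{B.4}$$

The derivative of the integrand in $q$ is $k(1-q)^{k-2}(q-p)$, which proves (8).

For a linear combination, (8) holds with $\pi=\sum_ka_k\pi_k$ in place of $\pi_k$. If $\pi$ is a probability density, it is a nonnegative polynomial with finitely many zeros. The inner integral in (8) is then positive whenever $f(B)\ne g(B)$. So the divergence vanishes only if $f(B)=g(B)$ for almost every ball, and hence for every ball by continuity. Lebesgue's differentiation theorem then gives $f=g$. ■

At $q=p$, the first two terms of the integrand in (B.4) sum to $\frac1{k-1}\sum_{j=1}^{k-1}p(1-p)^j$. Comparison with (9) gives $Eh_k=H_k(f)$ for an ordinary sample from $f$. By (1), $E[\Omega_k\hat H_k(\mathfrak D)]=H_k(f)$ for a weighted one.

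## Appendix C. Proof of Theorem 3

Keep the notation of Appendix B. Put $\xi_k=\log(kV)$ and $\eta_k=E_U\xi_k=G+\log k$. With $\gamma$ denoting Euler's constant,

$$\varphi_k=\eta_k+R_k+\gamma-1+o(1). \tag{C.1}$$

**Lemma 2.** *For $f,g\in\mathcal P$, we have $R_k\to1$ in $L^1$ and $E\eta_k\to H(f,g)-\gamma$. If $D_{KL}(f,g)<\infty$, then $(\eta_k)$ is uniformly integrable, and in $L^1$*

$$E[\eta_k\mid Z]\to-\log g(Z)-\gamma,\qquad E[\eta_k\mid X_1,\dots,X_k]\to H(f,g)-\gamma .$$

*Proof.* Extend $b_k$ by $1$ beyond $q=1$. The functions $x\mapsto b_k(x/k)$ are $1$-Lipschitz, vanish at zero, and converge to $b(x)=1-(1+x)e^{-x}$. As $v\to0$, we have $g_v\to g$ in $L^1$ and $\int f(B(a,v))\,da=v\to0$. Hence $r_k(t)\to t^{-1}\int b(tg(a))\,da$ for each $t$. Lemma 1 and dominated convergence give

$$ER_k\to\int g(a)\,da\int_0^\infty\frac{b(x)}{x^2}\,dx=1 .$$

For $M>1$, let $\mathcal B$ be the set of balls with $1/M<kv<M$. The balls in $\mathcal B$ containing a given point have measure $2\log M$. Moving one of the $k+1$ points therefore changes the part of $R_k$ coming from $\mathcal B$ by at most $4\log M/(k-1)$. By the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), the variance of this part tends to zero. By Lemma 1, the mean of the remaining part is uniformly small for large $M$. Thus $R_k\to1$ in $L^1$.

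At a Lebesgue point $z$ of $g$, and for $\|u\|<1$,

$$\Pr\{kV>t\mid Z=z,U=u\}\to e^{-tg(z)} .$$

Conditionally on $Z$, therefore, $\xi_k$ converges in law to $\log\mathcal E-\log g(Z)$. Here $\mathcal E$ is a standard exponential variable, $E\log\mathcal E=-\gamma$, and the limit is $+\infty$ where $g(Z)=0$.

By Lemma 1, the negative parts of the $\xi_k$ are uniformly integrable. If $D_{KL}(f,g)=\infty$, Fatou's lemma gives $E\eta_k\to\infty=H(f,g)$. Otherwise Lemma 1 shows that $(\xi_k)$, and hence $(\eta_k)$, is uniformly integrable. Clipping $\xi_k$ to $[-\log M,\log M]$, letting $k\to\infty$, and then letting $M\to\infty$ proves the first conditional limit and the convergence of the means.

For the last limit, the conditional mean of the clipped variable given the $X_i$ is

$$-\log M+\int_{\mathcal B}f(B)\,\mathbf 1\{N(B)=0\}\,dB .$$

The indicators for disjoint balls have nonpositive covariance, because $(1-q-q')^k\le(1-q)^k(1-q')^k$. The variance is therefore at most

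$$(2\log M)^2\Pr\{\|Z-Z'\|\le4r\},$$

where $Z'$ is an independent copy of $Z$ and $c_dr^d=M/k$. This tends to zero. Uniform integrability removes the clipping. ■

Part (a) follows from Lemma 2 and (C.1), applied to the pairs $(f,g)$ and $(f,f)$.

We next show that, for an ordinary sample from $f$,

$$E|h_k-H(f)|\to0. \tag{C.2}$$

Put $\zeta_j=G(X_{j+1};X_1,\dots,X_j)+\log j$. By (9) and Stirling's formula, $h_k=\gamma+\frac1{k-1}\sum_{j<k}\zeta_j+o(1)$. Lemma 2 gives $E[\zeta_j\mid X_1,\dots,X_j]\to H(f)-\gamma$ in $L^1$. The variables $\zeta_j-E[\zeta_j\mid X_1,\dots,X_j]$ are uniformly integrable martingale differences, so truncation and orthogonality show that their averages tend to zero in $L^1$. This proves (C.2).

*Part (c).* The entropy statement is (C.2). Given $\mathfrak D'$, the cross entropy estimate is an average of $n$ i.i.d. copies of $\varphi_n$. The family $(\varphi_n)$ is uniformly integrable, so truncation and Chebyshev's inequality show that the average differs from its conditional mean by $o(1)$ in $L^1$. That conditional mean tends to $H(f,g)$ in $L^1$ by Lemma 2.

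*Part (b).* For a symmetric kernel $\psi$, write

$$\mathcal U\psi=\binom nk^{-1}\sum_S\psi(X_S)\prod_{i\in S}W_i,\qquad \sigma=EW_1^2 .$$

Two independent uniform $k$-subsets share $j$ elements with probability at most $(k^2/n)^j/j!$. If $|\psi|\le M$, the corresponding terms have covariance at most $M^2\sigma^j$, and covariance zero when $j=0$. Hence

$$\operatorname{Var}\,\mathcal U\psi\le M^2\bigl(e^{\sigma k^2/n}-1\bigr)\to0. \tag{C.3}$$

In particular, the case weights of both samples tend to one in probability.

By (1), $E|\mathcal U\psi|$ is at most the mean of $|\psi|$ under ordinary sampling. Apply (C.3) to a clipped version of $\varphi_k(z;\cdot)$, and this bound to the remainder. Uniform integrability and Lemma 2 give, for the sample $\mathfrak D'$,

$$E\int|\mathcal U\varphi_k(z;\cdot)+\log g(z)|\,f(z)\,dz\to0. \tag{C.4}$$

Since $\hat I_k=\mathcal U\varphi_k/\Omega_k$ and $\int f|\log g|<\infty$, the first claim follows.

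For $\mathfrak D$, we have $E[\Omega_k|\hat H_k(\mathfrak D)-H(f)|]\le E|h_k-H(f)|\to0$, which proves the second claim.

Finally, let $(Z_i,W_i)$ be the members of $\mathfrak D$. By (1) and (C.4), the average of $W_i\,\mathcal U\varphi_k(Z_i;\cdot)$ differs from that of $-W_i\log g(Z_i)$ by $o(1)$ in $L^1$. The latter average tends to $H(f,g)$. Dividing by the average of the $W_i$ and by the case weight of $\mathfrak D'$ proves the third claim. ■

## Appendix D. Proof of Theorem 4

Put $\beta=s/(s+d)<1$. Constants depend only on $d$, $s$ and $L$. On $\mathcal F_s(L)$ we have $-2\log L\le H(f)\le0$. By the symmetry of balls, we also have $\|f_v-f\|_1\le Cv^{s/d}$.

*Bias at one quantile.* Put $H^*_\alpha=\int I^*_\alpha(z;f)f(z)\,dz$ and

$$A(v)=\int\min\{f_v,\alpha/v\},\qquad A_0(v)=\int\min\{f,\alpha/v\}.$$

At $q=p$, expression (4) equals $(\min\{p,\alpha\}-\alpha p)/(1-\alpha)$. Integrating over centers gives

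$$(1-\alpha)(H^*_\alpha+1)=\int_0^\infty\bigl(A(v)-\mathbf 1\{v<\alpha\}-\alpha\mathbf 1\{v\ge\alpha\}\bigr)\frac{dv}v .$$

Direct integration also gives

$$H(f)+1=\int_0^\infty\bigl(A_0(v)-\mathbf 1\{v<\alpha\}\bigr)\frac{dv}v .$$

The difference of the two right sides is

$$\int_0^1(A-A_0)\frac{dv}v-\alpha\log\frac1\alpha+\int_1^\infty(A-\alpha-A_0)\frac{dv}v .$$

For $v\le1$, the supports of $f$ and $f_v$ have bounded volume. Hence $|A-A_0|\le C\min\{v^{s/d},\alpha/v\}$, and the first integral is $O(\alpha^\beta)$.

For $v\ge1$, we have $A_0\le\alpha/v$ and

$$0\le A-\alpha=\frac1v\int(\min\{p,\alpha\}-\alpha p)\,da\le C\alpha v^{-1/d}.$$

The last inequality holds because the centers with $0<p<1$ lie in a spherical shell of bounded thickness. The integral over $v\ge1$ is thus $O(\alpha)$. Altogether,

$$|H^*_\alpha-H(f)|\le\frac{C\alpha^\beta}{1-\alpha}. \tag{D.1}$$

*The kernel.* With $y=\cos^2x$ and $0\le x\le\pi/2$, we have $F(y)=2\sin^2(\ell x)/\sin^2x$. Thus $F\le2\min\{\ell^2,(1-y)^{-1}\}$, and $F\ge8\ell^2/\pi^2$ when $1-y\le\ell^{-2}$. It follows that $\int_0^1F^2\ge\ell^2/2$ and

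$$K(y)\le8\min\{\ell^2,\ \ell^{-2}(1-y)^{-2}\}. \tag{D.2}$$

The coefficients of $T_\ell(2y-1)$ alternate in sign, so their absolute values sum to $T_\ell(3)\le6^\ell-1$. The $\ell$ coefficients of $F$ are partial sums of those of $1-T_\ell(2y-1)$, so their absolute values sum to at most $\ell6^\ell$. Therefore

$$\sum_j|a_j|\le2\cdot36^\ell. \tag{D.3}$$

*Total bias.* The mean of $\hat H^{(\ell)}$ is the average of $H^*_\alpha$ when $y=(1-\alpha)^\mu$ has density $K$. We have $\alpha\le-(\log y)/\mu$ and $1-\alpha\ge\sqrt y$. By (D.1) and (D.2),

$$|E\hat H^{(\ell)}-H(f)|\le C\mu^{-\beta}\int_0^1\frac{(-\log y)^\beta}{\sqrt y}K(y)\,dy\le C(\mu\ell^2)^{-\beta}\le C(n\ell)^{-\beta}.$$

*Variance.* For $g=f\in\mathcal F_s(L)$, each of $\tau_1,\tau_2,\tau_3$ is at most $Ct^{-1/(8d)}$. Lemma 1 gives $\sup_jE\xi_j^2\le C$.

By (9), $h_k$ equals $\zeta_{k-1}/(k-1)$ plus a function that does not involve $X_k$. Symmetry and the Efron–Stein inequality give

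$$\operatorname{Var}h_k\le\frac{k\,E\zeta_{k-1}^2}{(k-1)^2}\le\frac Ck .$$

The variance of a U-statistic of order $k$ is at most $k/n$ times that of its kernel (Hoeffding, 1948). Hence $\operatorname{Var}\hat H_k\le C/n$ for all $2\le k\le n$. By (D.3), the standard deviation of $\hat H^{(\ell)}$ is at most $C\,36^\ell n^{-1/2}$.

For $\ell=\lceil(\log n)/50\rceil$ this bound is $O(n^{-0.42})$, whereas $\beta\le2/5$ when $d\ge3$. ■

## Appendix E. Proof of Theorem 5

Write $f=g_{\theta^*}$. For $g=g_\theta$, with $\theta$ in a compact subset of the open simplex, the densities and the ratio $f/g$ are uniformly bounded. Thus $\tau_1,\tau_2,\tau_3$ decay like a power of $t$.

The bound (B.3) involves only $g$, and the bound $r_k\le\tau_2$ remains valid when $Z$ is a fixed point. Consequently, uniformly in $k$ and in such $\theta$,

$$E\xi_k^4\le C,\qquad E[R_k\mid Z=z]\le C\bigl(1+\log(1+\|z\|)\bigr). \tag{E.1}$$

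For fixed $k$, (B.2) also gives

$$R_k\le C\sum_{i<j}\Bigl(1+\log_+\frac{\|x_i-z\|}{\|x_i-x_j\|}\Bigr),$$

so $\varphi_k$ is square integrable.

*Fixed $k$ and $n$.* The summands of (11) are i.i.d. polynomials in $\theta$ with square-integrable coefficients. Their average and its derivatives converge uniformly, almost surely. By Theorem 2 the limit is $H_k(f)+D_k(f,g_\theta)$; its proof is unchanged when some weights vanish. The unique minimizer is $\theta^*$, so $\hat\theta$ is consistent.

Let $e\ne0$ satisfy $\sum_je_j=0$, and put $\nu=\sum_je_jg_j$. By (8) and Fatou's lemma, the Hessian $\Lambda_k$ of the limit at $\theta^*$ satisfies

$$e^\top\Lambda_ke\ge\int k(1-f(B))^{k-2}\nu(B)^2\,dB>0 .$$

A Taylor expansion of the gradient and the central limit theorem give asymptotic normality, with $\Gamma_{k,n}=\Lambda_k^{-1}\Sigma_{k,n}\Lambda_k^{-1}$. Here $\Sigma_{k,n}$ is the covariance of the gradient of one summand at $\theta^*$.

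Put $\psi_k(\epsilon)=I_k(\cdot\,;f+\epsilon\nu)\in L^2(f)$. Given $Y_t$, the derivative of a summand along $e$ is a U-statistic with mean $\psi_k'(0)(Y_t)$. Hence

$$\lim_{n\to\infty}e^\top\Sigma_{k,n}e=\int\psi_k'(0)^2f .$$

Fairness gives $\int\psi_k'(\epsilon)(f+\epsilon\nu)=0$ for small $\epsilon$. Differentiating this identity yields

$$e^\top\Lambda_ke=-\int\psi_k'(0)\,\nu .$$

It remains to prove that $\psi_k'(0)\to-\nu/f$ in $L^2(f)$. Both quadratic forms then converge to the Fisher information $\int\nu^2/f$.

*The limit in $k$.* For each small $\epsilon$, Lemma 2 and (E.1) give

$$\psi_k(\epsilon)\to-\log(f+\epsilon\nu)\quad\text{in }L^2(f). \tag{E.2}$$

The integrands in (5) are polynomials in $\epsilon$, so we may differentiate under the integral. With $q=(f+\epsilon\nu)(B)$, we have $|\nu(B)|\le Cq(1-q)$. For $j=\lfloor k/2\rfloor$ it follows that

$$|\partial_\epsilon^2(1-q)^k|\le C(kq)^2(1-q)^k\le C\min\{(1-q)^j,\,1-(1-q)^j\}.$$

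The integral of the right side over $B\ni z$ is at most $C\,E[|\xi_j|\mid Z=z]$, with $g=f+\epsilon\nu$. Also,

$$q^2|b_k''(q)|\le2\Pr\{\mathrm{Bin}(k,q)=2\}+6\Pr\{\mathrm{Bin}(k,q)=3\}\le6\,b_k(q).$$

So the last term of (5) has second derivative at most $C\,E[R_k\mid Z=z]$ in absolute value.

By (E.1), $\|\psi_k''(\epsilon)\|_{L^2(f)}\le C$ uniformly in $k$ and small $\epsilon$. Therefore

$$\Bigl\|\psi_k'(0)-\frac{\psi_k(\epsilon)-\psi_k(0)}\epsilon\Bigr\|_{L^2(f)}\le C|\epsilon| .$$

Let $k\to\infty$ using (E.2), and then let $\epsilon\to0$. Since $\nu/f$ is bounded, this gives $\psi_k'(0)\to-\nu/f$. ■
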